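\documentclass[11pt,oneside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\vn}[1]{[\![#1]\!]}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\rank}{rank}

\title{A short proof that forward and exhaustive\\ semi-group PCA coincide}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schlather and Reinbott extended Principal Component Analysis (PCA) to
models whose coefficients lie in a semiring. Their main theorem gives two
conditions under which choosing the principal vectors one at a time is as
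good as choosing them jointly. We give a short, self-contained proof. It
rests on the observation that, in dimension at least two, the first
condition forces the semiring to be a division ring. The second condition
then yields orthogonal complements, and the theorem follows from the
classic exchange of one direction. The same argument treats the
unrestricted and the linearly inferable PCA. It needs only a special case
of the second condition, and it does not need the additional assumption on
orthogonal vectors that was made for the linearly inferable PCA.
\end{abstract}

{\small
\noindent\textit{Keywords}: division ring, forward selection, PCA, semiring\\
\textit{MSC}: 62H25, 16Y60}

\section{Introduction}

In the PCA of \citet{pearson}, a best fitting subspace can be built by
adding one best direction after another. This follows from the results of
\citet{eckartyoung} and \citet{fan}; a direct inductive proof is given in
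\citet[Theorem~3.1]{bhk}. \citet{nakashima} study greedy subspace selection
for more general objective functions. Outside the Euclidean setting the
optimal subspaces need not be nested, see \citet{tran} for asymmetric
norms, for instance.

\citet{sr} define a PCA over a semiring, which includes Gaussian and
max-stable models; for the latter see also \citet{rj}. Their theorem on
this PCA, Theorem~3.10, says that the forward and the exhaustive variant
coincide under an extension condition and an orthogonality condition. The
argument given there is the only one we know of. It orthogonalizes the
forward solution, aligns a basis of the exhaustive solution with it, and
compares two sequences of increments by cases.

We show instead that two instances of the extension condition already
provide division and subtraction. Dimensions can then be counted, and the
induction of \citet{bhk} can be carried out, although no bilinear form is
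given. That induction, the Gram--Schmidt construction and the Pythagorean
calculation are classic. The idea that an orthogonal direction contributes
a fixed increment appears in the argument of \citet{sr}. What we add is the
reduction that makes these tools available over the given semiring.

Section~\ref{sec:found} recalls the setting, and Section~\ref{sec:pca}
contains the theorem and its proof. Section~\ref{sec:ex} gives examples.
The orthogonality condition as printed contains a slip. Our assumption
follows from the printed wording and from both of its natural corrections,
as the appendix shows.

\section{Foundations}\label{sec:found}

The definitions are those of \citet[Section~2]{sr}, without the topological
requirements, which play no role here. None of their results is used.

\subsection{Semirings and multivariate distributions}

Let $R$ be a semiring with $0\ne1$, not necessarily commutative. All
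additions are written as $+$. Scalars act on $R^d$ from the left, and
$e_1,\ldots,e_d$ are the unit vectors. The \emph{rank} of a subsemimodule
is the least cardinality of a spanning set. A map $H:R^d\to R^d$ is
\emph{linear} if it is additive and $H(ax)=aH(x)$ for $a\in R$.

\begin{definition}
A \emph{linear model} consists of a semimodule $G$ over $R$, an operation
$\circ$ on $R$, and distributions $F_a$, $a\in R$, on $G$, such that
$aW'\sim F_{ab}$ and $W+W'\sim F_{a\circ b}$ for independent $W\sim F_a$
and $W'\sim F_b$.
\end{definition}

The random vector to be approximated is $X=\nu W=\sum_{j=1}^n\nu_jW_j$,
where $\nu_j\in R^d$ and the $W_j\sim F_{\mu_j}$ are independent. The
semimodule rules give $\nu W+\xi W=(\nu+\xi)W$.

\subsection{Variation}

\begin{definition}
A \emph{scale invariant variation} is a map $\vn{\cdot}:R\to[0,\infty)$
that vanishes exactly at $0$, depends on $a$ only through $F_a$, and obeys
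\[
 \vn{a\circ b}=\vn a+\vn b,\qquad \vn{ab}=\vn a\,\vn b .
\]
A random variable with distribution $F_a$ has variation $\vn a$. The
variation of a vector, random or not, is the sum over its components.
\end{definition}

\citet{sr} also admit the value $\infty$, but the semi-metric below is
defined only for finite values. Multiplicativity shows that $\vn1=1$ and
that $R$ has no zero divisors. The $i$-th component of $\nu W$ has the
parameter $(\nu_{i1}\mu_1)\circ\cdots\circ(\nu_{in}\mu_n)$, so that
\begin{equation}\label{eq:var}
 \vn{\nu W}=\sum_{j=1}^n w_j\vn{\nu_j},\qquad w_j:=\vn{\mu_j}\ge0 .
\end{equation}

\subsection{Semi-scalar product and semi-metric}

\begin{definition}
Let $\vn{1+1}\ne2$. The \emph{semi-scalar product} and the \emph{associated
semi-metric} of two vectors, random or not, are
\[
 \langle x,y\rangle=\frac{\vn{x+y}-\vn x-\vn y}{\vn{1+1}-2},\qquad
 \rho(x,y)=\vn x+\vn y-2\langle x,y\rangle .
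\]
\end{definition}

Equation \eqref{eq:var} yields
\begin{equation}\label{eq:rho}
 \rho(\nu W,\xi W)=\sum_{j=1}^n w_j\,\rho(\nu_j,\xi_j).
\end{equation}
The definition of the PCA requires $\rho\ge0$ for random vectors. Taking
$n=1$ and $\mu_1=1$, we get $\rho\ge0$ on $R^d$.

Vectors $x,y\in R^d$ are \emph{orthogonal}, $x\perp y$, if
$\langle xW,yW\rangle=0$ for all $W\sim F_a$, $a\in R$. By \eqref{eq:var},
\[
 x\perp y\quad\Longleftrightarrow\quad\vn{x+y}=\vn x+\vn y .
\]
Since $\vn{x+x}=\vn{1+1}\vn x$, we have $\langle x,x\rangle=\vn x$. Hence
$\rho(x,x)=0$, and only $0$ is orthogonal to itself. For sets, $U\perp V$
means that $u\perp v$ for all $u\in U$ and $v\in V$.

\section{Forward and exhaustive PCA}\label{sec:pca}

\subsection{Generalized PCA}

\begin{definition}[{\citealp[Definition~3.2]{sr}}]
The \emph{loss} of a subsemimodule $V\subset R^d$ is
\[
 L(V)=\inf\{\rho(X,\xi W):\xi\in V^n\cap I\},
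\]
where $I=(R^d)^n$ for the \emph{unrestricted} PCA, and
$I=\{(H\nu_1,\ldots,H\nu_n):H\text{ linear}\}$ for the \emph{linearly
inferable} PCA. A tuple $b=(b_1,\ldots,b_p)$ of vectors in $R^d$ is
\begin{enumerate}
\item an \emph{exhaustive solution} if it minimizes $L(\Span b)$ among all
 $p$-tuples;
\item a \emph{forward solution} if it is a minimizer among those $p$-tuples
 whose first $p-1$ entries form a forward solution.
\end{enumerate}
For $p=0$, the empty tuple is the solution of both kinds.
\end{definition}

The linearly inferable PCA is taken here with all linear maps, as in
Theorem~3.10 of \citet{sr}.

\subsection{Coincidence of variants}

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:found}, assume the following.
\begin{itemize}
\item[\rm(A)] If $U\subset V\subset R^d$ are subsemimodules and
 $m=\rank V-\rank U>0$, then $V$ is spanned by $U$ and $m$ further vectors.
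\item[\rm(B)] For each subsemimodule $V$ and each $x\in R^d$, there is
 $\pi\in R^d$ with $x\in V+R\pi$ and the following property. For all
 $v\in V$ and $a\in R$, there are $\zeta\in V$ and $\theta\in R$ such that
 $v+a\pi=\zeta+\theta\pi$ and $\theta\pi$ is orthogonal to $v$ or to
 $\zeta$.
\end{itemize}
Then, for every length $p\ge1$, and for both the unrestricted and the
linearly inferable PCA:
\begin{enumerate}
\item Every forward solution is an exhaustive solution.
\item If $d\ge2$ and a forward solution exists, then every exhaustive
 solution has the same span as some forward solution.
\item If $d\ge2$, the two choices of $I$ give the same function $L$, hence
 the same solutions. If $d=1$, all four variants attain the loss $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $d=1$, then $b_1=1$ and $\xi=\nu$ give the loss $0$. As $L$ is
non-negative and decreasing, every solution of either kind has loss $0$,
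and we are done. Let $d\ge2$.

\medskip\noindent\emph{Step 1: $R$ is a division ring.}
All non-zero multiples of a vector have the same support, so $E=Re_1+Re_2$
has rank $2$. For $a\ne0$, condition (A) gives $E=Rae_1+Ry$ for some $y$,
whose second coordinate $y_2$ cannot vanish. Write $e_1=sae_1+ty$. Then
$ty_2=0$, so $t=0$ and $sa=1$. Every element of the monoid
$R\setminus\{0\}$ thus has a left inverse, so it is a group.

Again by (A), $E=R(e_1+e_2)+Rz$ for some $z$. One of $e_1,e_2$ is not in
$Rz$, say $e_1$. Then $e_1=s(e_1+e_2)+tz$ with $s\ne0$, and the second
coordinate gives $1+s^{-1}tz_2=0$. So $-1$ exists. Hence $R^d$ is a vector
space over a division ring, and its subsemimodules are its subspaces.

\medskip\noindent\emph{Step 2: for subspaces $U\subset V$, there is an
orthogonal complement of $U$ in $V$}, that is, a subspace $Z\perp U$ with
$V=U\oplus Z$. Note first that, for any subspaces,
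\begin{equation}\label{eq:three}
 U\perp Z\ \text{ and }\ (U+Z)\perp Y
 \quad\Longrightarrow\quad U\perp(Z+Y),
\end{equation}
because $\vn{u+z+y}=\vn u+\vn z+\vn y=\vn u+\vn{z+y}$.

Take $Z\subset V$ of maximal dimension with $Z\perp U$. The sum $T=U+Z$ is
direct, as only $0$ is orthogonal to itself. Suppose that
$x\in V\setminus T$, and apply (B) to $T$ and $x$. From $x\in T+R\pi$ we
get $\pi\in V\setminus T$. So $T+R\pi$ is direct, which forces $\zeta=v$
and $\theta=a$ in (B). Thus $T\perp R\pi$. By \eqref{eq:three},
$U\perp(Z+R\pi)$, contrary to the choice of $Z$.

\medskip\noindent\emph{Step 3: the gain $g(U):=\vn X-L(U)$ is additive.}
Let $Z$ be any orthogonal complement of $U$ in $R^d$, and let $P$ be the
projection onto $U$ along $Z$. Let $x=u+z$ with $u\in U$, $z\in Z$, and let
$y\in U$. Then $\vn x=\vn u+\vn z$ and $\vn{x+y}=\vn{u+y}+\vn z$, so that
\[
 \rho(x,y)=\rho(u,y)+\vn z\ \ge\ \vn z=\vn x-\vn{Px},
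\]
with equality for $y=Px$. Since $P$ is linear, $\xi_j=P\nu_j$ is admissible
for both choices of $I$, and it is optimal by \eqref{eq:rho}. This proves
assertion~3, and
\begin{equation}\label{eq:gain}
 g(U)=\sum_{j=1}^n w_j\vn{P\nu_j}.
\end{equation}
Now let $U\perp U'$, and let $Y$ be an orthogonal complement of $U+U'$ in
$R^d$. By \eqref{eq:three}, we may apply \eqref{eq:gain} to $U$, $U'$ and
$U+U'$ with the complements $U'+Y$, $U+Y$ and $Y$. The three projections of
$\nu_j$ have the form $u_j$, $u_j'$ and $u_j+u_j'$ with $u_j\perp u_j'$.
Hence
\begin{equation}\label{eq:add}
 g(U+U')=g(U)+g(U').
\end{equation}

\medskip\noindent\emph{Step 4: exchange.}
We prove assertions 1 and 2 by induction, starting from the trivial case
$p=0$. Let $b=(b_1,\ldots,b_p)$ be a forward solution. By induction,
$U=\Span(b_1,\ldots,b_{p-1})$ maximizes $g$ among the subspaces of
dimension less than $p$. Let $V$ be any subspace with $\dim V\le p$. If
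$\dim V=p$, then $V$ meets an orthogonal complement of $U$ in $R^d$ in some
$v\ne0$, because $\dim U<p$. Otherwise let $v=0$. In both cases
$Rv\perp U$, and an orthogonal complement $V'$ of $Rv$ in $V$ has dimension
less than $p$. By \eqref{eq:add},
\begin{equation}\label{eq:exchange}
 g(V)=g(V')+g(Rv)\le g(U)+g(Rv)=g(U+Rv)\le g(\Span b).
\end{equation}
The last inequality holds since $(b_1,\ldots,b_{p-1},v)$ competes with $b$
in the forward problem. So $b$ is exhaustive.

If $V$ is the span of an exhaustive solution, equality holds throughout
\eqref{eq:exchange}. Then $V'$ is optimal for the length $p-1$, so by
induction it is spanned by a forward solution $b'$. The tuple $(b',v)$
spans $V$ and is optimal among all $p$-tuples. Hence it is a forward
solution.
\end{proof}

\begin{remark}
For weak limits of distributions of the form $\nu W$, \citet{sr} define
principal vectors as limits of solutions. By assertion~1, a limit of
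forward solutions is a limit of exhaustive solutions, so this assertion
extends to such distributions.
\end{remark}

\section{Examples}\label{sec:ex}

The first two examples explain why coincidence has to refer to spans, and
why it presupposes that solutions exist.

\begin{example}\label{ex:gauss}
In the Gaussian model, $G=R=\RR$, $F_a=\mathcal N(0,a^2)$ and $\vn a=a^2$.
Orthogonality is the Euclidean one. Condition (A) is basis extension, and
(B) holds with $\pi$ the component of $x$ perpendicular to $V$. Any basis
of an optimal plane is an exhaustive solution, whereas a forward solution
must begin with an optimal line. So the two sets of tuples differ in
general, even in the classic case.
\end{example}

\begin{example}
Restrict the scalars in Example~\ref{ex:gauss} to the field $R$ of real
constructible numbers, with the discrete topology. Conditions (A) and (B)
still hold. Let $X=(W_1,W_1+W_2,W_1+W_2+W_3)^\top$ with standard normal
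$W_j$. Its covariance matrix $\Sigma$ has the characteristic polynomial
$t^3-6t^2+5t-1$, which is irreducible over $\mathbb Q$ and so has no root
in $R$. The values $g(Rb)=b^\top\Sigma b/b^\top b$, $b\ne0$, lie in $R$,
while their supremum is the largest eigenvalue. Thus no forward solution
of positive length exists, although $(e_1,e_2,e_3)$ is exhaustive for $p=3$.
\end{example}

\begin{example}
In the max-stable model, $R=([0,\infty),\vee,\cdot)$ is not a ring. By
Step~1, condition (A) fails for every $d\ge2$. This agrees with the
counterexample that \citet{sr} give after their theorem.
\end{example}

\section{Discussion}

Step~1 uses only (A) and the absence of zero divisors, and (A) holds over
every division ring. For $d\ge2$ and a scale invariant variation, (A)
therefore says exactly that $R$ is a division ring. A coincidence theorem
for semirings without subtraction would need different assumptions.

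Inequality \eqref{eq:exchange} replaces the alignment of two bases, the two
sequences of increments and the treatment of ties in the original argument.
It also avoids a gap. That argument takes an orthogonal basis of the
exhaustive optimum in which each vector is either an orthogonalized forward
vector or orthogonal to all of them. Such a basis need not exist: for a
standard normal vector in $\RR^2$ and $p=1$, the lines through $(1,0)$ and
$(1,1)$ are both optimal. The exchange needs just one vector orthogonal to
the first $p-1$ forward vectors, and a dimension count supplies it.
Finally, the linearly inferable PCA needs no argument of its own, since the
best approximation is given by a linear projection.

\appendix
\section{The original assumptions}

Theorem~3.10 of \citet{sr} assumes the setting of Section~\ref{sec:found},
condition (A), and the following condition.
\begin{itemize}
\item[(B$^*$)] For each subsemimodule $V$ and each $x\in R^d$, there is
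 $\pi$ with $V+Rx\subset V+R\pi$ and the following property. For all
 $v\in V+Rx$ and $a\in R$, there are $\zeta\in V$ and $\theta\in R$ such
 that every $\eta\perp\pi$ satisfies
 \[
  v+\eta+a\pi=\zeta+\eta+\theta\pi
  \qquad\text{and}\qquad (v+\eta)\perp\theta\pi .
 \]
\end{itemize}
Taking $v\in V$ and $\eta=0$ gives (B). So Theorem~\ref{thm:main} applies
under the assumptions as printed.

Read literally, however, (B$^*$) cannot be met. For $V=\{0\}$, $x=v=e_1$,
$a=0$ and $\eta=0$, it makes $e_1=\theta\pi$ orthogonal to itself.
Presumably, either the last relation should read
$(\zeta+\eta)\perp\theta\pi$, or $v$ should range over $V$ only. Both
corrected conditions hold in Example~\ref{ex:gauss}, and both imply (B) by
the same specialization. This is the reason for the alternative ``to $v$ or
to $\zeta$'' in (B). Our proof makes no use of the inconsistency.

For the linearly inferable PCA, the original theorem assumes in addition
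that $\pi\in V+Rx$, which we do not require. It then compares the forward
variant with a variant called linearly inferable and unrestricted, where
exhaustive appears to be meant. Since Theorem~\ref{thm:main} relates all
four variants, it covers either reading.

\begin{thebibliography}{9}

\bibitem[Blum et~al.(2020)]{bhk}
A.~Blum, J.~Hopcroft and R.~Kannan.
\emph{Foundations of Data Science}. Cambridge University Press, 2020.

\bibitem[Eckart and Young(1936)]{eckartyoung}
C.~Eckart and G.~Young.
The approximation of one matrix by another of lower rank.
\emph{Psychometrika}, 1:211--218, 1936.

\bibitem[Fan(1949)]{fan}
K.~Fan.
On a theorem of Weyl concerning eigenvalues of linear transformations~I.
\emph{Proc. Natl. Acad. Sci. USA}, 35:652--655, 1949.

\bibitem[Nakashima and Maehara(2018)]{nakashima}
S.~Nakashima and T.~Maehara.
Subspace selection via DR-submodular maximization on lattices.
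arXiv:1805.07455, 2018.

\bibitem[Pearson(1901)]{pearson}
K.~Pearson.
On lines and planes of closest fit to systems of points in space.
\emph{Philosophical Magazine}, 2:559--572, 1901.

\bibitem[Reinbott and Jan{\ss}en(2024)]{rj}
F.~Reinbott and A.~Jan{\ss}en.
Principal component analysis for max-stable distributions.
arXiv:2408.10650, 2024.

\bibitem[Schlather and Reinbott(2021)]{sr}
M.~Schlather and F.~Reinbott.
A semi-group approach to Principal Component Analysis.
arXiv:2112.04026, 2021.

\bibitem[Tran et~al.(2014)]{tran}
N.~M. Tran, M.~Osipenko and W.~K. H\"ardle.
Principal component analysis in an asymmetric norm.
arXiv:1401.3229, 2014.

\end{thebibliography}

\end{document}
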